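# A Direct Proof of the Klatte–Kummer Singularity Criterion for Stationary Solutions under MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be the stationary solution map of a canonically perturbed nonlinear program or variational condition. For $C^2$ problems satisfying MFCQ, Klatte and Kummer characterized singularity of the strict graphical derivative $TX$. They also determined $TX$ in all directions whose constraint part $b$ lies in the range of the Jacobian of the active constraints. We prove their theorem directly from the Karush-Kuhn-Tucker system with slack variables. One implication rests on a single sign inequality, the other on an explicit choice of multipliers. The proof covers every $b$ orthogonal to the differences of multipliers. As complements, still under MFCQ, we give a version for $C^{1,1}$ problems and show that non-singularity forces a constant rank condition.

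**Key words.** Stationary solutions, strict graphical derivative, strong Lipschitz stability, Mangasarian-Fromovitz condition, constant rank.

**AMS classification.** 90C31, 49J40, 49J52.

## 1 Introduction

We consider, for parameters $p=(a,b)\in\mathbb R^n\times\mathbb R^m$, the program

$$\min\{f(x)-\langle a,x\rangle \mid g(x)\le b\} \tag{1}$$

and the variational condition

$$a\in h(x)+N_{C(b)}(x),\qquad C(b)=\{x\mid g(x)\le b\}. \tag{2}$$

For (1) we put $h=Df$. We speak of a *$C^2$ problem* if $h\in C^1$ and $g\in C^2$, and of a *$C^{1,1}$ problem* if $h$ and $Dg$ are locally Lipschitz. With

$$G(x,y)=h(x)+Dg(x)^{\mathsf T}y,$$

the set $X(p)$ of *stationary solutions* consists of all $x$ which admit a multiplier $y$ and a slack $s$ such that

$$G(x,y)=a,\qquad g(x)+s=b,\qquad y\ge0,\quad s\ge0,\quad y_is_i=0\ \ \forall i. \tag{3}$$

The following is supposed in all statements.

> **General Assumption.** $x^0\in X(0)$, $g(x^0)=0$, and the matrix $A=Dg(x^0)$ satisfies $Ad<0$ for some $d$ (the Mangasarian-Fromovitz Constraint Qualification, MFCQ).

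The requirement $g(x^0)=0$ is the normalization used in [6]. It is no restriction, since a constraint that is inactive at $x^0$ has multiplier zero for all $(p,x)$ near $(0,x^0)$.

The map $X$ is *strongly Lipschitz stable* at $(0,x^0)$ if its graph coincides near that point with the graph of a Lipschitz function defined around $0$. For linearly independent active gradients, the theory goes back to Robinson [11] and Kojima [7]; see [5] for an account. In general, this stability amounts to local solvability together with non-singularity of the strict graphical derivative $TX$, cf. [8, 12]. Computing $TX$ under MFCQ alone is the subject of the main result of Klatte and Kummer [6, Thm. 3.1], and our purpose is to give a short proof of it.

The only earlier proof known to us is the one in [6]. It starts from a product form of Kojima's function and derives an intermediate formula for $TX$. It then tabulates four types of difference cones, analyses the signs of the coefficients case by case, and rescales the step sizes twice (Theorem 2.4, Corollary 3.3, Lemma 3.4 and Corollary 3.5 there). Later work on related derivatives treats the ordinary graphical derivative of normal cone maps [1], or gives a chain rule for the strict one which is exact under a full rank hypothesis [2, Thm. 2.1].

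Our main point is that the intermediate steps disappear if the slack is kept as a variable. All sign conditions then follow from one inequality, (11) below, and the converse is settled by writing down the multipliers and slacks (12). Three ideas are retained from [6]: the splitting of the difference quotient, the orthogonality of multiplier differences to the range of $A$, and the choice of the step size after the coefficients. No result of [6] is used.

Section 2 contains the definition of $TX$ and two elementary facts. The theorem is stated and completely proved in Section 3.1 and discussed in Section 3.2. Section 4, which is not needed for this proof, treats $C^{1,1}$ problems and the role of constant rank.

**Variational conditions.** The inequality $Dg(x)d<0$ persists for $x$ near $x^0$. At such points of $C(b)$, the cone $N_{C(b)}(x)$ is generated by the active gradients [12, Thm. 6.14]. So (2) and (3) have the same solutions near $x^0$, and it suffices to study (3).

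**Notation.** We write $A_i$ for the rows of $A$, and

$$Y^0=\{y\ge0\mid G(x^0,y)=0\},\qquad Q(y)=D_xG(x^0,y),$$

the latter for $C^2$ problems. For a vector $v$, the parts $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$ are taken componentwise. Both are non-negative, and $v=v_+-v_-$.

## 2 The Strict Graphical Derivative and Difference Quotients

**Definition 2.1** It holds $u\in TX(0,x^0)(a,b)$ if there are $t_k\downarrow0$, $x^k\to x^0$, $u^k\to u$ and $p^k,q^k\to0$ with

$$x^k\in X(p^k),\qquad \xi^k:=x^k+t_ku^k\in X(q^k),\qquad t_k^{-1}(q^k-p^k)\to(a,b). \tag{4}$$

*Singularity* means that $TX(0,x^0)(0,0)$ contains some $u\ne0$. ◇

The first part of the next lemma is the classical boundedness of multipliers under MFCQ [3]. The second part is the mean value theorem.

**Lemma 2.2** *Let $x^k\to x^0$.*

*(i) If $y^k\ge0$ and $G(x^k,y^k)\to0$, then a subsequence of $y^k$ converges to a point of $Y^0$.*

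*(ii) Let $t_k\downarrow0$, $u^k\to u$, $z^k\to z$, and let $y^k$ be arbitrary. Put $\xi^k=x^k+t_ku^k$ and $\alpha^k=t_k^{-1}(z^k-y^k)$. Then, for $C^2$ problems,*

$$\begin{aligned}
t_k^{-1}[G(\xi^k,z^k)-G(x^k,y^k)]&=Q(z)u+Dg(x^k)^{\mathsf T}\alpha^k+o(1),\\
t_k^{-1}[g(\xi^k)-g(x^k)]&=Au+o(1).
\end{aligned}\tag{5}$$

◇

**Proof.** (i) If $y^k$ were unbounded, then $y^k/\|y^k\|$ would have a cluster point $w\ge0$, $w\neq0$, with $A^{\mathsf T}w=0$. This contradicts $\langle w,Ad\rangle<0$. Cluster points of $y^k$ belong to $Y^0$ by continuity.

(ii) We have exactly $G(x^k,z^k)-G(x^k,y^k)=t_kDg(x^k)^{\mathsf T}\alpha^k$, while

$$t_k^{-1}[G(\xi^k,z^k)-G(x^k,z^k)]=\int_0^1D_xG(x^k+\theta t_ku^k,z^k)\,u^k\,d\theta\ \to\ Q(z)u .$$

The formula for $g$ follows in the same way. □

## 3 Characterization of Singularity

### 3.1 The theorem and its proof

We admit all directions $b$ for which

$$\langle y,b\rangle\ \text{ has the same value for all } y\in Y^0. \tag{6}$$

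Every $b\in\operatorname{Im}A$ has this property, because

$$\langle y,Aw\rangle=-\langle h(x^0),w\rangle\qquad\forall y\in Y^0,\ w\in\mathbb R^n. \tag{7}$$

**Theorem 3.1** *Consider a $C^2$ problem (1) or (2). Let $b$ satisfy (6), for instance $b\in\operatorname{Im}A$, and put $\beta=Au-b$. Then $u\in TX(0,x^0)(a,b)$ if and only if there are $y\in Y^0$ and sequences $x^k\to x^0$, $\alpha^k\in\mathbb R^m$ such that*

$$y_i\beta_i=0,\qquad \alpha^k_i\beta_i\ge0\qquad\forall i,k, \tag{8}$$

$$Q(y)u+Dg(x^k)^{\mathsf T}\alpha^k\to a. \tag{9}$$

*In particular, singularity holds if and only if (8) and (9) can be satisfied with $a=0$, $\beta=Au$ and some $u\ne0$.* ◇

In [6], condition (8) is written as $(0,\alpha^k,\beta)\in T_N(y)$, cf. formulas (6) and (15) there. So Theorem 3.1 contains both assertions of [6, Thm. 3.1]. As in that paper, the sequence $\alpha^k$ may be unbounded. In the proof, $\alpha^k$ is the difference quotient of the multipliers, and $\beta$ is the limiting rate at which the slacks decrease.

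**Proof.** ($\Rightarrow$) Take sequences as in (4). Let $(y^k,s^k)$ and $(z^k,r^k)$ be multipliers and slacks for $x^k\in X(p^k)$ and $\xi^k\in X(q^k)$, respectively. By Lemma 2.2(i) we may assume $y^k\to y\in Y^0$ and $z^k\to z\in Y^0$. Put $\alpha^k=t_k^{-1}(z^k-y^k)$. Subtracting the two systems (3) and using (5) gives

$$Q(z)u+Dg(x^k)^{\mathsf T}\alpha^k\to a,\qquad t_k^{-1}(s^k-r^k)\to\beta. \tag{10}$$

Let $k$ be large. If $\beta_i>0$, then $s_i^k>r_i^k\ge0$ and so $y_i^k=0$. If $\beta_i<0$, then $r_i^k>s_i^k\ge0$ and so $z_i^k=0$. Since multipliers are non-negative, we obtain in every case

$$y_i^k\beta_i\ \le\ 0\ \le\ z_i^k\beta_i. \tag{11}$$

This yields $\alpha_i^k\beta_i\ge0$ and, in the limit, $y_i\beta_i\le0\le z_i\beta_i$. By (6) and (7), the sums $\sum_iy_i\beta_i$ and $\sum_iz_i\beta_i$ are equal, so all their terms vanish. Hence (8) and (9) hold with the multiplier $z$.

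($\Leftarrow$) Given (8) and (9), choose $t_k\downarrow0$ such that $t_k\alpha^k\to0$, and define

$$y^k=y+t_k\alpha^k_-,\quad s^k=t_k\beta_+,\qquad\qquad z^k=y+t_k\alpha^k_+,\quad r^k=t_k\beta_-. \tag{12}$$

These vectors are non-negative. By (8), $\beta_i>0$ implies $y_i^k=0$, and $\beta_i<0$ implies $z_i^k=0$. So both pairs in (12) are complementary. With $\xi^k=x^k+t_ku$, it follows that $x^k\in X(p^k)$ and $\xi^k\in X(q^k)$ for

$$p^k=\big(G(x^k,y^k),\ g(x^k)+s^k\big),\qquad q^k=\big(G(\xi^k,z^k),\ g(\xi^k)+r^k\big).$$

Both parameters tend to $0$ because $y^k,z^k\to y\in Y^0$. Finally, $z^k-y^k=t_k\alpha^k$ and $s^k-r^k=t_k\beta$, so (5) and (9) give

$$t_k^{-1}(q^k-p^k)\to(a,\ Au-\beta)=(a,b).$$

This is (4). The statement on singularity is the case $(a,b)=0$. □

### 3.2 Discussion of the hypotheses

**Comments.**

1. MFCQ enters the proof only through Lemma 2.2(i), and (6) is used only in the last step of ($\Rightarrow$). Symmetry of $Dh$ is never needed. If $Y^0$ is a singleton, then (6) holds for all $b$ and the theorem determines the whole of $TX(0,x^0)$.

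2. Equality constraints $g_\nu(x)=b_\nu$ may be added. In (3) they have $s_\nu=0$ and $y_\nu$ free. MFCQ then requires that the rows $A_\nu$ are linearly independent, that $A_\nu d=0$, and that $A_id<0$ for the inequalities. The theorem gains the condition $\beta_\nu=0$, whereupon (8) restricts neither $y_\nu$ nor $\alpha_\nu^k$.

   The proof is the same. In Lemma 2.2(i), $\langle w,Ad\rangle=0$ annuls the inequality components of $w$, and linear independence annuls the others. In ($\Rightarrow$), $\beta_\nu=0$ follows from (10). In ($\Leftarrow$), $\beta_\nu=0$ makes the corresponding slacks in (12) vanish. ◇

Some hypothesis on $b$ is indispensable.

**Example 3.2** Minimize $x\in\mathbb R$ subject to $g_1(x)=g_2(x)=-x\le0$. Here $x^0=0$, $Y^0=\{y\ge0\mid y_1+y_2=1\}$, and $X(0,b)=\{\max(-b_1,-b_2)\}$. The right-hand sides $\pm\frac t2(1,-1)$ lead to the same solution, so $u=0$ belongs to $TX(0,x^0)(0,b)$ for $b=(1,-1)$. But $\beta=(-1,1)$, and no $y\in Y^0$ satisfies (8). ◇

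## 4 Extensions and Consequences

### 4.1 Lipschitzian data

For $C^{1,1}$ problems, $Q(y)u$ must be replaced by the bounded sequence

$$\Delta_k(y)=t_k^{-1}[G(x^k+t_ku,y)-G(x^k,y)].$$

The step size now occurs in the condition itself, so it can no longer be chosen afterwards.

**Theorem 4.1** *Consider a $C^{1,1}$ problem (1) or (2). Let $b$ satisfy (6), and put $\beta=Au-b$. Then $u\in TX(0,x^0)(a,b)$ if and only if there are $y,z\in Y^0$, $x^k\to x^0$, $t_k\downarrow0$ and $\alpha^k$ such that (8) holds for both $y$ and $z$, and*

$$t_k\alpha^k\to z-y,\qquad \Delta_k(z)+Dg(x^k)^{\mathsf T}\alpha^k\to a. \tag{13}$$

◇

**Proof.** Formula (5) remains true with $\Delta_k(z)$ in place of $Q(z)u$. Indeed, by Lipschitz continuity,

$$\begin{aligned}
G(\xi^k,z^k)-G(x^k,z^k)-t_k\Delta_k(z)
&=[Dg(\xi^k)-Dg(x^k)]^{\mathsf T}(z^k-z)\\
&\quad+G(\xi^k,z)-G(x^k+t_ku,z)\ =\ o(t_k).
\end{aligned}$$

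Part ($\Rightarrow$) of the proof of Theorem 3.1 therefore gives all the stated conditions.

Conversely, put $e^k=t_k\alpha^k-(z-y)\to0$, and replace the multipliers in (12) by $y^k=y+e^k_-$ and $z^k=z+e^k_+$. Again $z^k-y^k=t_k\alpha^k$. If $\beta_i\ne0$, then $y_i=z_i=0$ and $e_i^k=t_k\alpha_i^k$, so complementarity holds as before. Since $y^k\to y\in Y^0$ and $z^k\to z\in Y^0$, the rest of ($\Leftarrow$) applies without change. □

Remark 3.2 of [6] indicates a $C^{1,1}$ version in which the size of $\alpha^k$ is not tied to $t_k$. For singularity this version is proved in Theorem 4.3 below. In the formula for $TX$, however, the first condition in (13) cannot be omitted.

**Example 4.2** In $\mathbb R^3$, let $h(x)=(0,|x_1|,1)$, $g_1(x)=-x_3$, $g_2(x)=x_1^3-x_3$ and $x^0=0$. Then

$$G(x,y)=(3y_2x_1^2,\ |x_1|,\ 1-y_1-y_2).$$

Take $u=a=(1,0,0)$ and $b=0$, so that $\beta=0$. The choice

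$$y=z=(1,0),\qquad x^k=(-t_k/2,0,0),\qquad \alpha^k=\tfrac43t_k^{-2}(-1,1)$$

satisfies (8) and the second condition in (13).

Nevertheless $u\notin TX(0,x^0)(a,b)$. In (4) we would have $\xi_1^k-x_1^k=t_k+o(t_k)$ and, by the second component of $G$, also $|\xi^k_1|-|x^k_1|=o(t_k)$. So $x_1^k$ and $\xi_1^k$ would have opposite signs and be of order $O(t_k)$. As $y_2$ stays bounded, the first component of $G$ would change by $O(t_k^2)$ only, instead of $t_k+o(t_k)$. ◇

### 4.2 Singularity and constant rank

For an index set $J$, let $Dg_J(x)$ and $A_J$ be the submatrices formed by the rows in $J$. We introduce the condition

> **(CR)** $Dg_J(x)$ has constant rank near $x^0$ for every $J$ that contains the support of some $y\in Y^0$.

This is Janin's constant rank condition [4], restricted to particular index sets. Constant rank is a familiar hypothesis in sufficient conditions for stability [9, 10], and its use with Carathéodory's theorem to obtain bounded coefficients is standard. We have not found in the literature that (CR) is necessary for non-singularity.

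**Theorem 4.3** *For a $C^{1,1}$ problem (1) or (2), the following are equivalent.*

*(i) Singularity holds.*

*(ii) There are $u\ne0$, $y\in Y^0$, $x^k\to x^0$, $t_k\downarrow0$ and $\alpha^k$ which satisfy (8) with $\beta=Au$ and*
$$\Delta_k(y)+Dg(x^k)^{\mathsf T}\alpha^k\to0.$$

*(iii) Condition (CR) fails, or (ii) holds with a constant sequence $\alpha^k\equiv\alpha$.* ◇

**Proof.** (i)$\Rightarrow$(ii) follows from Theorem 4.1, with $z$ in the role of $y$.

(ii)$\Rightarrow$(iii). Suppose (CR). The set $J=\{i\mid\beta_i=0\}$ contains the support of $y$. Choose $B\subset J$ such that the rows of $A_B$ form a basis of the row space of $A_J$. By (CR), for large $k$ the rows of $Dg_B(x^k)$ form a basis of the row space $V_k$ of $Dg_J(x^k)$.

The vectors $v^k=Dg(x^k)^{\mathsf T}\alpha^k$ are bounded. Modulo $V_k$, they are non-negative combinations of the vectors $\beta_iDg_i(x^k)$, $i\notin J$. By Carathéodory's theorem for cones, it suffices to use a set $I$ of such indices whose gradients are linearly independent modulo $V_k$. After passing to a subsequence, $I$ does not depend on $k$. Thus $v^k=Dg(x^k)^{\mathsf T}\tilde\alpha^k$, where $\tilde\alpha^k$ satisfies (8) and vanishes outside $B\cup I$.

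Applying (CR) to $J\cup I$, we find

$$\operatorname{rank}A_{B\cup I}=\operatorname{rank}A_{J\cup I}=\operatorname{rank}Dg_{J\cup I}(x^k)=|B|+|I|.$$

So the rows of $A_{B\cup I}$ are linearly independent, and $\tilde\alpha^k$ is bounded. Any cluster point $\alpha$ satisfies (ii) along a subsequence.

(iii)$\Rightarrow$(i). If $\alpha^k$ is constant, Theorem 4.1 applies with $z=y$.

Now let (CR) fail for a set $J$ containing the support of $y\in Y^0$. Then the open set

$$\{x\mid\operatorname{rank}Dg_J(x)>\operatorname{rank}A_J\}$$

has $x^0$ in its closure. By Rademacher's theorem, it contains points $x^k\to x^0$ at which $G(\cdot,y)$ has a Jacobian $Q_k$, and these matrices are bounded.

With $V_k$ again the row space of $Dg_J(x^k)$, we have $\dim\ker A_J>\dim(\mathbb R^n/V_k)$. Hence some unit vector $u^k\in\ker A_J$ satisfies $Q_ku^k\in V_k$. In other words,

$$Q_ku^k+Dg(x^k)^{\mathsf T}\alpha^k=0$$

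for some $\alpha^k$ vanishing outside $J$. We may assume $u^k\to u\ne0$. Then $\beta=Au$ vanishes on $J$, so (8) holds. Choose $t_k\downarrow0$ so small that $t_k\alpha^k\to0$ and $\Delta_k(y)-Q_ku\to0$. This gives (13) with $z=y$ and $a=0$, and singularity follows from Theorem 4.1. □

For $C^2$ problems one has $\Delta_k(y)\to Q(y)u$, and the sequences disappear.

**Corollary 4.4** *A $C^2$ problem (1) or (2) is non-singular if and only if (CR) holds and, for every $y\in Y^0$, the system*

$$Q(y)u+A^{\mathsf T}\alpha=0,\qquad y_iA_iu=0,\quad \alpha_iA_iu\ge0\quad\forall i$$

*has only solutions with $u=0$. In particular, (CR) is necessary for strong Lipschitz stability.* ◇

The last assertion holds because a Lipschitz estimate applied to (4) with $(a,b)=0$ forces $u=0$.

**Comments.**

1. The second condition of the corollary is called $TF$-injectivity with respect to $u$ in [5, 6]. Thus (CR) is exactly what separates it from non-singularity. In Examples 3.10 and 3.11 of [6], the rank of $Dg$ jumps at $x^0$, which accounts for the singularity found there.

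2. If all $g_i$ are quadratic, then $Dg$ is affine. Condition (CR) then says that the minors of order $\operatorname{rank}A_J+1$ of the matrices $Dg_J(x)$ in question are zero polynomials. This gives an algebraic test of singularity for $C^2$ problems with any number of quadratic constraints. Theorem 5.1 of [6] provides such a test for one quadratic constraint, and the general case is left open there. ◇

## References

[1] M. Benko, H. Gfrerer and J.V. Outrata. Stability analysis for parameterized variational systems with implicit constraints. arXiv:1902.07464, 2019.

[2] M. Benko and R.T. Rockafellar. Primal-dual stability in local optimality. arXiv:2401.00601, 2024.

[3] J. Gauvin. A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Mathematical Programming*, 12:136–138, 1977.

[4] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Mathematical Programming Study*, 21:110–126, 1984.

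[5] D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications.* Kluwer, Dordrecht, 2002.

[6] D. Klatte and B. Kummer. Strong Lipschitz stability of stationary solutions for nonlinear programs and non-polyhedral variational inequalities under MFCQ. Manuscript, 10 October 2003. A journal version appeared in *SIAM Journal on Optimization*, 16:96–119, 2005. All numbering and comparisons above refer to the manuscript.

[7] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S.M. Robinson, editor, *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press, New York, 1980.

[8] B. Kummer. Lipschitzian inverse functions, directional derivatives and application in $C^{1,1}$ optimization. *Journal of Optimization Theory and Applications*, 70:559–580, 1991.

[9] S. Lu. Variational conditions under the constant rank constraint qualification. *Mathematics of Operations Research*, 35:120–139, 2010.

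[10] D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70:159–172, 1995.

[11] S.M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5:43–62, 1980.

[12] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis.* Springer, Berlin, 1998.
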